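# Exact risk and optimal losses for renewable robust regression with Gaussian covariates in proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A renewable estimator replaces past data batches by a coefficient vector and an accumulated Hessian. Existing theory shows that this costs nothing when the dimension $p$ is small enough relative to the sample size $N$. We study the case where they are comparable. The covariates are Gaussian with arbitrary covariance, and the errors have a bounded density and finite variance. There is any fixed number of batches, with sizes proportional to $p$, and the first size satisfies $\lim n_1/p>1$. We derive the exact risk and limiting distribution of the renewable Huber estimator, and of a class of estimators with bounded convex scores and nonnegative Hessian weights. With two or more batches and a common loss, the distance from the pooled estimator has the same order as the estimation error. For errors with finite Fisher information, a scalar recursion gives a lower bound on the risk over the whole class. An explicit sequence of smoothed losses attains the bound when the error density is known and log-concave with a bounded Lipschitz score. With two or more batches, the bound equals its pooled counterpart only for normal errors. For Huber's least favourable density, optimal renewal wastes of order $p^{3/2}/n_1^{1/2}$ observations once $n_1/p$ and $N/n_1$ exceed fixed constants, however the later data are batched.

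**MSC2020 subject classifications:** Primary 62J05, 62F35; secondary 62L12.

**Keywords and phrases:** Huber loss, streaming data, renewable estimation, proportional asymptotics, Kac–Rice formula.

## 1. Introduction

Suppose that batches $D_1,\ldots,D_b$ of sizes $n_1,\ldots,n_b$ arrive one after another, and that each is discarded once it has been used. Write $N_l=n_1+\cdots+n_l$ and $N=N_b$. Online updating (Schifano et al., 2016) and renewable estimation (Luo and Song, 2020) keep a quadratic approximation to the loss of the discarded data. The central question about these methods is how much accuracy the approximation gives up.

Jiang, Liang and Yu (2024) studied this question for the linear model

$$Y=X^\top\beta_0+\varepsilon,\qquad X\in\mathbb R^p, \tag{1.1}$$

and the Huber loss $\ell_\tau$, whose derivative is $\max\{-\tau,\min(r,\tau)\}$. They accumulate a smoothed Hessian. Their Theorem 2.2 gives the resulting estimator the same normal limit as the pooled estimator when $p=o(\min\{N_1,\sqrt{N/\log N}\})$. Later work on penalized estimation and testing also seeks the behaviour of a pooled benchmark (Gao et al., 2026; Ham, Yu and Jacobson, 2026). However, the simulations of Jiang, Liang and Yu already use $p=100$ with batches of 200 observations. The first Hessians are then computed far from $\beta_0$, and they are never corrected.

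For pooled data, the regime $N\propto p$ is well understood. The risk of an M-estimator is determined by two scalar equations (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis, Abbasi and Hassibi, 2018). Zhou, Venkataramanan and Zou (2026) give a recent treatment of heteroscedastic Huber regression. For log-concave errors, the best loss was found by Bean et al. (2013). For streaming data, the closest result is that of Manoel et al. (2017), who analyse message passing that carries only coordinatewise marginals between batches. These theories do not cover a stored Hessian, which is a full random matrix that depends on all earlier residuals and on the current error. To our knowledge, the exact risk of a renewable robust estimator in this regime has not been known.

This paper treats Gaussian covariates and a fixed number of batches of size proportional to $p$. Under conditions C1–C4 below, its contributions are as follows.

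(i) We determine the limiting risk and distribution of renewable estimators with general losses and Hessian weights, including the estimator of Jiang, Liang and Yu (Theorem 2.1). With a common loss and $b\ge2$, they are never equivalent to the pooled estimator (Theorem 2.2).

(ii) For errors with finite Fisher information, we give a lower bound over all these losses and weights. For known log-concave errors with a bounded Lipschitz score, one procedure attains it after every batch (Theorem 3.1).

(iii) For $b\ge2$, this bound exceeds the pooled bound unless the errors are normal. For Huber's density we find the order of the gap, uniformly over the later batches (Theorem 3.2).

The main step is to regard the whole path of estimates as the root of one triangular system. Its Jacobian determinant involves no derivative of the weights, which is what allows us to handle the Huber loss. We compute the law of the root by a Kac–Rice argument. Such arguments were developed for empirical risk minimization by Maillard, Ben Arous and Biroli (2020) and by Asgari, Montanari and Saeed (2025); the latter also recover proximal fixed-point equations in convex problems. Our system is not the gradient of a single risk. Our uniqueness proof adapts the Hilbert space viewpoint of Bellec and Koriyama (2023).

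Section 2 gives the exact asymptotics, Section 3 develops the optimal estimator, and Section 4 concludes. The proofs are collected in Appendix A.

## 2. Renewable parameter estimation

### 2.1. Estimation for streaming data sets

Batch $l$ is assigned a convex loss $\ell_l$, with score $\psi_l=\ell_l'$, and a weight function $w_{l,p}\ge0$. Starting from $H_0=0$, define

$$\hat\beta_l=\arg\min_\beta\Big\{\sum_{i\in D_l}\ell_l(Y_i-X_i^\top\beta)+\tfrac12(\beta-\hat\beta_{l-1})^\top H_{l-1}(\beta-\hat\beta_{l-1})\Big\}, \tag{2.1}$$

$$H_l=H_{l-1}+\sum_{i\in D_l}w_{l,p}(\hat\varepsilon_i)X_iX_i^\top,\qquad \hat\varepsilon_i=Y_i-X_i^\top\hat\beta_l\quad(i\in D_l). \tag{2.2}$$

The estimator in equation (2.8) of Jiang, Liang and Yu (2024), with their smoothing function (2.1), is the case

$$\ell_l=\ell_\tau,\qquad w_{l,p}(r)=\min\Big\{1,\Big(\frac12+\frac{\tau-|r|}{2h_l}\Big)_+\Big\},\qquad h_l\to0. \tag{2.3}$$

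Summing the first-order conditions of (2.1) gives, for $l=1,\ldots,b$,

$$\sum_{j\le l}\sum_{i\in D_j}X_i\big\{\psi_j(\hat\varepsilon_i)-w_{j,p}(\hat\varepsilon_i)X_i^\top(\hat\beta_l-\hat\beta_j)\big\}=0. \tag{2.4}$$

### 2.2. Conditions and limiting equations

We let $p\to\infty$ under the following conditions.

**C1.** The number $b$ is fixed, $n_j/p\to\delta_j\in(0,\infty)$, and $\delta_1>1$. We write $t_l=\delta_1+\cdots+\delta_l$ and $\alpha=t_b$.

**C2.** The observations are i.i.d., and $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite. The error is independent of $X$ and has a fixed bounded density $f$ with finite variance $\sigma^2$.

**C3.** Each $\ell_j$ is either a Huber loss or twice continuously differentiable. In the second case, $\psi_j$ is bounded and takes both signs, and $\psi_j'$ is positive and bounded.

**C4.** The $w_{j,p}$ are continuous, nonnegative and uniformly bounded, and $w_{1,p}\ge c\psi_1'$ for some $c>0$. There are functions $w_j$ such that $w_{j,p}(r_p)\to w_j(r)$ whenever $r_p\to r$, for all $r$ outside a finite set.

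**Remark 2.1.** The choice (2.3) satisfies C3 and C4 with $w_j(r)=1\{|r|<\tau\}$. Batches after the first may be much smaller than $p$. Nothing is assumed about $\beta_0$, the conditioning of $\Sigma$, or symmetry of $f$.

Consider one observation from batch $j$ with error $\varepsilon$. For $a\in\mathbb R^b$, define $F=F(a)\in\mathbb R^b$ by

$$F_l=0\quad(l<j),\qquad F_l=\psi_j(\varepsilon-a_j)-w_j(\varepsilon-a_j)(a_l-a_j)\quad(l\ge j). \tag{2.5}$$

Put $\omega_l=-\partial F_l/\partial a_l\ge0$. It equals $0$, $\psi_j'(\varepsilon-a_j)$ or $w_j(\varepsilon-a_j)$ according as $l<j$, $l=j$ or $l>j$.

Call a pair $(C,\chi)$ of $b\times b$ matrices *admissible* if $C$ is positive definite and $\chi$ is lower triangular with positive diagonal. Let $z\sim N(0,C)$ be independent of $\varepsilon$, and define $a$ by

$$a=z+\chi F(a). \tag{2.6}$$

The map $a\mapsto a-\chi F(a)$ is triangular, and its $l$th coordinate has slope $1+\chi_{ll}\omega_l\ge1$ in $a_l$. Hence (2.6) has exactly one solution, and $|a|\le M(1+|z|)$ with $M$ locally uniform in $\chi$. Given $\varepsilon$, the vector $a$ has the positive density

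$$g_C\{a-\chi F(a)\}\prod_{l=1}^b(1+\chi_{ll}\omega_l), \tag{2.7}$$

where $g_C$ is the $N(0,C)$ density. Write $\mathrm E_j$ for expectation in batch $j$, and $\langle U\rangle=\sum_j\delta_j\mathrm E_jU$. The limiting equations are

$$\langle aF^\top\rangle=0,\qquad \chi\langle FF^\top\rangle\chi^\top=C. \tag{2.8}$$

### 2.3. Large sample properties

Let $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Theorem 2.1.** *Under C1–C4, the estimators are almost surely well defined for large $p$, and (2.8) has exactly one admissible solution $(C,\chi)$. For all $s,l\le b$,*

$$(\hat\beta_s-\beta_0)^\top\Sigma(\hat\beta_l-\beta_0)\xrightarrow{P}C_{sl}.$$

*For every deterministic sequence of nonzero vectors $v\in\mathbb R^p$,*

$$\frac{\sqrt p\,v^\top(\hat\beta_l-\beta_0)}{(v^\top\Sigma^{-1}v)^{1/2}}\xrightarrow{L}N(0,C_{ll}).$$

We call $C_{ll}$ the *risk* after batch $l$.

**Remark 2.2.** The leading $l\times l$ blocks of (2.8) involve only the first $l$ batches, so the system can be solved one row at a time. For $b=1$, Gaussian integration by parts turns it into

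$$\delta_1\chi^2\mathrm E F^2=C,\qquad \delta_1\mathrm E\frac{\chi\omega}{1+\chi\omega}=1. \tag{2.9}$$

These are the equations of El Karoui et al. (2013).

**Theorem 2.2.** *Assume C1–C4 and $b\ge2$, and suppose that all batches use the same loss. Let $\hat\beta$ minimize that loss over the pooled data. Then $\mathrm P(\|\hat\beta_b-\hat\beta\|_\Sigma\ge c)\to1$ for some $c>0$.*

Both estimators have errors of constant order by Theorem 2.1. Their difference is therefore not negligible, whatever weights satisfying C4 are used.

## 3. Optimal renewable estimation

### 3.1. Methodology

In this section we assume that $f$ has finite Fisher information $I(0)$. For $m>0$, let $f_m$ be the density of $R_m=\varepsilon-z$, where $z\sim N(0,m)$ is independent of $\varepsilon$. Put

$$\varphi_m=-f_m'/f_m,\qquad I(m)=\mathrm E\varphi_m(R_m)^2.$$

For $0<m\le u$, define

$$I(m,u)=\mathrm E\,\frac{\varphi_u'(R_u)}{1-(u-m)\varphi_u'(R_u)}. \tag{3.1}$$

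Lemma 4 shows that $I(m,m)=I(m)$ and $I(u)\le I(m,u)\le I(m)$. The quantity $I(m,u)$ measures the information in an observation that was summarized by a quadratic when the risk was $u$, and is used when the risk has fallen to $m$.

Define $m_l$ recursively as the smallest positive root of

$$\Psi_l(m):=m\Big\{\sum_{j<l}\delta_jI(m,m_j)+\delta_lI(m)\Big\}=1, \tag{3.2}$$

where $m\le m_{l-1}$ if $l\ge2$. This root exists. Indeed, $\Psi_l$ is continuous and $\Psi_l(0+)=0$. Also $\Psi_1(m)\ge\delta_1m/(\sigma^2+m)$ by the Cramér–Rao inequality, and $\Psi_l(m_{l-1})>1$ for $l\ge2$. It follows that $m_1>m_2>\cdots>m_b>0$.

To attain these values we use one more condition.

**C5.** The density $f$ is positive and log-concave, and $-f'/f$ is bounded and Lipschitz.

Examples are the logistic density and Huber's (1964) least favourable density $f\propto e^{-\ell_\tau}$. Under C5, define scores and weights by

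$$\psi_l^*\{r-m_l\varphi_{m_l}(r)\}=\varphi_{m_l}(r),\qquad w_l^*=(\psi_l^*)'. \tag{3.3}$$

For one batch this is the loss of Bean et al. (2013). The weights have the form of the site precisions in assumed density filtering and expectation propagation (Opper, 1998; Minka, 2001).

**Theorem 3.1.** *Assume C1, C2 and $I(0)<\infty$.*

*(i) For all losses and weights satisfying C3 and C4, $C_{ll}\ge m_l$ for every $l$. The same bound holds for the limiting risk of every fixed combination $\sum_{s\le l}c_s\hat\beta_s$ with $\sum_{s\le l}c_s=1$.*

*(ii) Under C5, the choice (3.3) satisfies C3 and C4 and has $C_{sl}=m_{\max(s,l)}$. It thus attains the bound after every batch.*

**Remark 3.1.** When $\delta_1\ge2$, inequality (A.7) shows that $m_l$ has order $p/N_l$. The optimal procedure therefore smooths the error density at scale $(p/N_l)^{1/2}$, in the score as well as in the Hessian. In contrast, a bandwidth that tends to zero, as in (2.3), has no effect on the limit.

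### 3.2. The cost of renewal

Let $m^{\rm pool}(\alpha)$ be the smallest positive root of $\alpha mI(m)=1$. This is the bound (3.2) for a single batch containing all the data.

Under C5, the function $mI(m)$ is strictly increasing, as shown in the proof of Theorem 3.2. Hence $\alpha_{\rm eff}=1/\{m_bI(m_b)\}$ satisfies $m^{\rm pool}(\alpha_{\rm eff})=m_b$. The best pooled estimator thus matches the best renewable one with $p(\alpha-\alpha_{\rm eff})$ fewer observations.

**Theorem 3.2.** *Assume C1, C2, $I(0)<\infty$ and $b\ge2$.*

*(i) We have $m_b\ge m^{\rm pool}(\alpha)$, with equality if and only if $f$ is normal.*

*(ii) Let $f\propto e^{-\ell_\tau}$. There are positive constants $c$, $M$ and $\delta_0$, depending only on $\tau$, such that*

$$c\,\delta_1^{-1/2}\le\alpha-\alpha_{\rm eff}\le M\delta_1^{-1/2}.$$

*The upper bound holds whenever $\delta_1\ge2$. The lower bound holds whenever $\delta_1\ge\delta_0$ and $\alpha\ge4\delta_1$.*

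The constants do not depend on $b$ or on $\delta_2,\ldots,\delta_b$. Up to constant factors, the number of wasted observations is decided by the first batch.

### 3.3. Algorithm

**Algorithm 1** (optimal renewable estimation under C5). Set $H_0=0$. For $l=1,2,\ldots$:

1. Read $D_l$, set $\delta_l=n_l/p$, and solve the scalar equation (3.2) for $m_l$.
2. Form $\psi_l^*$ and $w_l^*$ from (3.3).
3. Compute $\hat\beta_l$ by (2.1) and $H_l$ by (2.2).
4. Keep $\hat\beta_l$, $H_l$ and the scalars $(\delta_j,m_j)_{j\le l}$, and discard $D_l$.

The algorithm needs neither $\Sigma$ nor the sizes of future batches.

## 4. Conclusion

For Gaussian covariates in proportional dimension, the risk of a renewable robust estimator is determined by the triangular system (2.8). The scalar recursion (3.2) bounds this risk from below, and the bound is sharp under C5. For non-normal errors, no choice of losses and weights in our class reaches the pooled bound. For Huber's density, the optimal choice wastes a number of observations that does not grow with the stream.

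The results let $p\to\infty$ with $b$ fixed. They do not cover batches of size $o(p)$, non-Gaussian covariates, data-driven thresholds or $\ell_1$ penalties. Whether the lower bound can be attained for errors that are not log-concave also remains open.

## Appendix A: Proof of main results

The letters $c$ and $M$ denote positive constants that may change from line to line. We write "whp" for "with probability tending to one".

Put $x_i=\Sigma^{-1/2}X_i/\sqrt p$ and $e_l=\sqrt p\,\Sigma^{1/2}(\hat\beta_l-\beta_0)$, and express $H_l$ in these coordinates. From now on, $X$ is the $N\times p$ matrix with rows $x_i^\top$, so its entries are i.i.d. $N(0,1/p)$. Let $X_{(l)}$ be its block for batch $l$.

Let $E=(e_1,\ldots,e_b)$, and let $A=XE$ have rows $a_i^\top$. Let $\mathbf F=\mathbf F(A)$ have rows $F_i^\top$ given by (2.5), with $w_{j,p}$ in place of $w_j$. Put $\Omega_l=\mathrm{diag}(\omega_{il})$. Then (2.4) reads $X^\top\mathbf F=0$, and $|F_i|\le M(1+|a_i|)$.

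We use two standard facts (Davidson and Szarek, 2001), each valid outside an event of probability $e^{-cp}$. First, $\|X\|\le M$. Second, a matrix of i.i.d. $N(0,1/p)$ entries with at most $p$ columns and at least $(1+c')p$ rows has smallest singular value at least $c$.

**Well-posedness.** The first objective is coercive. In the smooth case of C3 it is strictly convex, and $H_1\succ0$.

In the Huber case, let $S=\{i:|\hat\varepsilon_i|<\tau\}$ at a minimizer. The first-order condition puts a signed sum of the $x_i$, $i\in D_1\setminus S$, in the span of the $x_i$, $i\in S$. This has probability zero if $|S|<p$. So $|S|\ge p$, the minimizer is unique, and $H_1\succ0$ by C4.

In both cases, all later objectives are strongly convex.

**A small perturbation.** Let $\Xi$ be an independent $p\times b$ matrix of i.i.d. $N(0,\kappa^2)$ entries, and consider the equation

$$X^\top\mathbf F(XE)=\Xi. \tag{A.1}$$

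It adds a linear term to each objective. Fix the data. By uniqueness of the minimizers and continuity of the weights, (A.1) has a solution for all small $\Xi$, and the solution converges to the original one as $\Xi\to0$.

We can therefore choose $\kappa=\kappa_p\le1/p$ so small that, whp, the two versions of $E$, $A$, $\mathbf F$ and $H_1$ differ by at most $1/p$. Also $\|\Xi\|_F\le1$ whp. We pass between the two versions without comment. Lemma 3 concerns the perturbed one.

**Lemma 1.** *The system (2.8) has at most one admissible solution.*

*Proof.* Write $C=\Gamma\Gamma^\top$ in Cholesky form, and $z=\Gamma\xi$ with $\xi$ standard normal. Put $u=\Gamma^{-1}\chi F$ and $\Lambda=\chi^{-1}\Gamma$. Then $a=\Gamma(\xi+u)$ and $F=\Lambda u$, and (2.8) becomes

$$\langle uu^\top\rangle=I_b,\qquad\langle(\xi+u)u^\top\rangle=0.$$

Construct a second solution, marked by primes, from the same $(\varepsilon,\xi)$. Suppose that the first $l-1$ rows of $(\Gamma,\Lambda)$ and $(\Gamma',\Lambda')$ agree. Then $u_s=u_s'$ for $s<l$, and the orthogonality relations give

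$$\langle a_lF_l'\rangle=\Gamma_{ll}\Lambda_{ll}'\big(\langle u_lu_l'\rangle-1\big)\le0.$$

Likewise $\langle a_l'F_l\rangle\le0$. Hence $\langle(a_l-a_l')(F_l-F_l')\rangle\ge0$. The integrand is nonpositive, because $F_l$ is nonincreasing in $a_l$. So it vanishes almost surely, and $u_l=u_l'$.

It follows that $a_l-a_l'$ is a linear combination of $a_1,\ldots,a_l$. If the combination is nontrivial, it is almost surely nonzero by (2.7). Then $\psi_l(\varepsilon-a_l)=\psi_l(\varepsilon-a_l')$ almost surely in batch $l$, with distinct arguments. This is impossible, since $\varepsilon-a_l$ falls with positive probability in an open interval where $\psi_l$ is strictly increasing.

Thus the $l$th rows of $\Gamma$ and $\Gamma'$ agree. Then $F_l=F_l'$, so the $l$th rows of $\Lambda$ and $\Lambda'$ agree too. Induction completes the proof. □

Put $q=p-b$.

**Lemma 2.** *Let $\Omega=\mathrm{diag}(\omega_i)$ with $0\le\omega_i\le M$. Let $Q$ have $q$ independent $N(0,P/p)$ columns, where $0\preceq P\preceq I_N$. For fixed $k\ge1$, uniformly for $x$ in compact subsets of $(0,\infty)$,*

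$$\{\mathrm E\det(Q^\top\Omega Q)^k\}^{1/k}\le e^{-q+O(\sqrt p)}x^{-q}\prod_i(1+x\omega_i).$$

*Proof.* The ordered eigenvalues of $P^{1/2}\Omega P^{1/2}$ are at most those of $\Omega$. By rotational invariance we may therefore take $P=I_N$.

Let $\eta=p^{-1/2}$. The $r$th elementary symmetric polynomial of the $\omega_i$ satisfies $s_r\le x^{-r}\prod_i(1+x\omega_i)$. By the Cauchy–Binet formula,

$$\mathrm E\det(\eta I_q+Q^\top\Omega Q)=\sum_{r=0}^q\frac{q!\,\eta^{q-r}s_r}{(q-r)!\,p^r}\le\frac{q!\,e^{\eta px}}{(px)^q}\prod_i(1+x\omega_i).$$

The gradient of $L(Q)=\log\det(\eta I_q+Q^\top\Omega Q)$ has squared Frobenius norm at most $Mq/\eta$. Gaussian concentration gives

$$\mathrm Ee^{kL}\le\exp\{k\,\mathrm EL+k^2M/(2\eta)\}.$$

Now use $\mathrm EL\le\log\mathrm Ee^L$ and Stirling's formula. □

Define

$$\hat C=E^\top E/p,\qquad \hat K=\mathbf F^\top\mathbf F/p+\kappa^2I_b.$$

Let $\hat\chi$ be the lower triangular matrix with positive diagonal such that $\hat\chi\hat K\hat\chi^\top=\hat C$. Put $\hat\theta=(\hat C,\hat\chi)$.

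An event concerning $(X,E,\varepsilon)$ is *invariant* if it is unchanged by $(X,E)\mapsto(XO^\top,OE)$ for every orthogonal $O$. We also need an auxiliary law. Given $G\in\mathbb R^{N\times b}$, $T\in\mathbb R^{b\times b}$ and the errors, set $E=(T^\top,0)^\top$ and $X=(G,Q)$. Then $A=GT$ does not depend on $Q$. Let $\tilde{\mathrm P}$ be the law under which $Q$ has independent $N(0,P/p)$ columns, with

$$P=I_N-\mathbf F\hat K^{-1}\mathbf F^\top/p.$$

A *test function* $U$ depends on the batch index and continuously on $(\varepsilon,a,F)$, and satisfies $|U|\le M(1+|a|^2+|F|^2)$. Its value at observation $i$ is $U_i$.

**Lemma 3.** *(a) For all $M,c>0$ there is $t>0$ such that $\mathrm P(\hat C\preceq MI_b,\ \hat K\succeq cI_b,\ \det\hat C\le t)\to0$.*

*Now fix an admissible pair $\theta_0$, and compute $\langle\cdot\rangle$ at $\theta_0$.*

*(b) For each test function $U$ and each $\eta>0$, there is a neighbourhood $\mathcal N$ of $\theta_0$ such that*

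$$\mathrm P\Big(\hat\theta\in\mathcal N,\ \Big|p^{-1}\sum_iU_i-\langle U\rangle\Big|>\eta\Big)\to0.$$

*(c) Suppose that invariant events $\mathcal A$ satisfy $\tilde{\mathrm P}(\mathcal A)\le e^{-cp}$ for all $G$, $T$ and errors. Then $\mathrm P(\mathcal A,\ \hat\theta\in\mathcal N)\to0$ for some neighbourhood $\mathcal N$ of $\theta_0$.*

*Proof.* *Step 1: the density of the solution.* Column $l$ of $X^\top\mathbf F(XE)$ depends only on $e_1,\ldots,e_l$. As a function of $e_l$, it is the negative of the Lipschitz gradient of a convex function. Its derivative is $-X^\top\Omega_lX$ almost everywhere. Almost every value has at most one preimage, because the convex conjugate is differentiable almost everywhere in its domain.

Apply the area formula one column at a time. Given the data, the solution of (A.1) has the subprobability density

$$\gamma_\kappa\{X^\top\mathbf F(XE)\}\prod_l\det(X^\top\Omega_lX), \tag{A.2}$$

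where $\gamma_\kappa$ denotes the density of a matrix of i.i.d. $N(0,\kappa^2)$ entries. The same argument with $G$ in place of $X$ shows that

$$\nu(dT)=\gamma_\kappa\{G^\top\mathbf F(GT)\}\prod_l\det(G^\top\Omega_lG)\,dT$$

has total mass at most one.

*Step 2: integrating out the rotation.* For a function $\Phi\ge0$ with $\Phi(OE)=\Phi(E)$, the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2) states that

$$\int\Phi(E)\,dE=c_p\int\Phi\{(T^\top,0)^\top\}|\det T|^q\,dT.$$

Taking $\Phi$ Gaussian gives $c_p=(2\pi e/p)^{qb/2}e^{O(\log p)}$. Also $|\det T|^q=p^{qb/2}(\det\hat C)^{q/2}$.

Write $X=(G,Q)$. Fischer's inequality gives

$$\det(X^\top\Omega_lX)\le\det(G^\top\Omega_lG)\det(Q^\top\Omega_lQ).$$

The Gaussian density of $Q$, multiplied by $\gamma_\kappa(Q^\top\mathbf F)$, equals $\det(2\pi\hat K)^{-q/2}$ times the density of $\tilde{\mathrm P}$. Integrating (A.2) over an invariant event $\mathcal A$, we obtain

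$$\mathrm P(\mathcal A)\le e^{qb/2+O(\log p)}\,\mathrm E\int\Big(\frac{\det\hat C}{\det\hat K}\Big)^{q/2}\tilde{\mathrm E}\Big[1_{\mathcal A}\prod_l\det(Q^\top\Omega_lQ)\Big]\nu(dT). \tag{A.3}$$

The outer expectation is over the errors and a matrix $G$ with i.i.d. $N(0,1/p)$ entries.

By Hölder's inequality and Lemma 2 with $x=1$, the probability in (a) is at most $e^{M'p}t^{q/2}$, where $M'$ does not depend on $t$. This proves (a).

*Step 3: an exact cancellation.* Restrict $\mathcal A$ so that $\|X^\top\mathbf F\|_F\le1$ and $\hat\theta$ lies in a compact set of admissible pairs. Apply Hölder's inequality, and then Lemma 2 with $k=2b$ and $x=\hat\chi_{ll}$. Since $\prod_l\hat\chi_{ll}=(\det\hat C/\det\hat K)^{1/2}$, the ratio of determinants in (A.3) cancels. What remains is

$$e^{-pb/2+o(p)}\,\tilde{\mathrm P}(\mathcal A)^{1/2}\prod_{i,l}(1+\hat\chi_{ll}\omega_{il}).$$

Put $z_i=a_i-\hat\chi F_i$. On our event, $A^\top\mathbf F=O(\sqrt p)$. Hence

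$$\sum_i\big(z_i^\top\hat C^{-1}z_i-a_i^\top\hat C^{-1}a_i\big)=\mathrm{tr}\big(\hat C^{-1}\hat\chi\mathbf F^\top\mathbf F\hat\chi^\top\big)+O(\sqrt p)=pb+O(\sqrt p).$$

Therefore

$$\mathrm P(\mathcal A)\le e^{o(p)}\,\mathrm E\int\tilde{\mathrm P}(\mathcal A)^{1/2}\prod_iW_i\ \nu(dT),\qquad W_i=\frac{g_{\hat C}(z_i)}{g_{\hat C}(a_i)}\prod_l(1+\hat\chi_{ll}\omega_{il}). \tag{A.4}$$

By (2.7), when the parameters are held fixed, $W_i$ is the likelihood ratio of the law (2.6) with respect to $N(0,\hat C)$.

*Step 4: freezing the parameters.* Write $S=T/\sqrt p$. Then $\hat C=S^\top S$ and $a_i=S^\top\xi_i$, where the rows $\xi_i^\top$ of $\sqrt p\,G$ are independent standard normal vectors. Let $\theta_0=(C_0,\chi_0)$, and fix $S_0$ with $S_0^\top S_0=C_0$.

Regard $W_i$ and $U_i$ as functions of $(S,\chi)$, and let $\mathcal U$ be a neighbourhood of $(S_0,\chi_0)$. Since $|a_i|\le M(1+|z_i|)$, the product of $W_i$ and the density of $\xi_i$ is at most $Me^{-c|\xi_i|^2}$, uniformly on $\mathcal U$. At $S_0$, the residual almost surely avoids the exceptional points in C4 and the kinks of the Huber score. Dominated convergence thus gives, for small $|t|$ and $i\in D_j$,

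$$\mathrm E\sup_{\mathcal U}W_ie^{tU_i}\longrightarrow\mathrm E_je^{tU} \tag{A.5}$$

as $p\to\infty$ and $\mathcal U$ shrinks to a point.

In (A.4), bound each factor by its supremum over $\mathcal U$. Then use the mass bound on $\nu$ and independence of the rows. For (b), insert the factor $\exp\{t\sum_iU_i-pt(\langle U\rangle+\eta)\}$ with $t>0$, and note that

$$\sum_j\delta_j\log\mathrm E_je^{tU}\le t\langle U\rangle+Mt^2.$$

Choose first $t$ and then $\mathcal U$ small. The contribution of $\mathcal U$ to the upper tail is then at most $e^{-pt\eta/2+o(p)}$. The lower tail is the same with $-U$.

For (c), take $t=0$ in (A.5). For small $\mathcal U$, its contribution is at most $e^{-cp/2+cp/4+o(p)}$.

Finally, the set of possible $S_0$ is compact. Finitely many sets $\mathcal U$ therefore cover all $(S,\chi)$ with $(S^\top S,\chi)$ in a small enough neighbourhood of $\theta_0$. This proves (b) and (c). □

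**Proof of Theorem 2.1.** *Step 1: reduction to two bounds.* Suppose that, whp,

$$\hat C\preceq MI_b,\qquad\hat K\succeq cI_b. \tag{A.6}$$

Then $\hat K$ is also bounded above. By Lemma 3(a), $\hat\theta$ lies whp in a compact set of admissible pairs. Moreover, in probability,

$$p^{-1}A^\top\mathbf F\to0,\qquad \hat\chi(p^{-1}\mathbf F^\top\mathbf F)\hat\chi^\top-\hat C\to0.$$

If $\theta_0$ violates (2.8), apply Lemma 3(b) to the entries of $aF^\top$ and $FF^\top$. It shows that $\hat\theta$ avoids a neighbourhood of $\theta_0$ whp. By compactness, (2.8) must have a solution. By Lemma 1 it is unique, and $\hat\theta$ converges to it in probability. Lemma 3(b) then also gives $p^{-1}\sum_iU_i\to\langle U\rangle$ for every test function.

It remains to prove (A.6).

*Step 2: the first batch.* Let $n=n_1$. A vector $y\in\mathbb R^n$ with independent coordinates and uniformly bounded densities satisfies $\mathrm P(\|y\|_1\le tn)\le(Mt)^n$. A ball of radius $O(\sqrt p)$ in $\mathbb R^p$ has a $t\sqrt p$-net with at most $(M/t)^p$ points. Since $\delta_1>1$ and $\|X\|\le M$, a union bound shows the following. For any fixed $M_0$ and $r_0$, and for small enough $t$, whp

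$$\inf_{\|e\|=\sqrt p}\|X_{(1)}e\|_1\ge tn,\qquad\inf_{\|e\|\le M_0\sqrt p}\|\varepsilon_{(1)}-r_0\mathbf 1-X_{(1)}e\|_1\ge tn.$$

We have $c|r|-M\le\ell_1(r)\le M(1+|r|)$. Comparing the objective at $e_1$ and at $0$ gives $\|X_{(1)}e_1\|_1\le Mp$. The first bound then yields $\|e_1\|\le M\sqrt p$.

Take $r_0$ to be the zero of $\psi_1$. The vector $(\hat\varepsilon_i-r_0)_{i\in D_1}$ has $\ell_1$ norm at least $tn$ and squared Euclidean norm at most $Mp$. So a positive fraction of its entries exceed $t/2$ in absolute value, and $\sum_{i\in D_1}\psi_1(\hat\varepsilon_i)^2\ge cp$. This proves (A.6), and hence the conclusions of Step 1, for $b=1$.

*Step 3: the first Hessian.* We still take $b=1$. By (2.9), $\delta_1\mathrm P(\omega>0)>1$. There is therefore a compact interval $J$, on which $\psi_1'\ge c$, such that $\delta_1\mathrm P(\varepsilon-a\in J)>1$.

Let $\mathcal S=\{i:\hat\varepsilon_i\in J\}$. Approximate the indicator of $J$ from below by continuous functions. Step 1 then shows that, whp,

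$$|\mathcal S|\ge(1+c)p,\qquad \sum_{i\in\mathcal S}a_i^2\ge cp,\qquad \hat C\le M.$$

Fix $G$, $T$ and errors with these properties, so that $\|G_{\mathcal S}\|\ge c$. Let $\Pi$ project onto the vectors that are supported on $\mathcal S$ and orthogonal to both $G$ and $\mathbf F$. Its rank is at least $|\mathcal S|-2$, and $\Pi P\Pi=\Pi$.

With $\tilde{\mathrm P}$-probability at least $1-e^{-cp}$, we therefore have $\|Q\|\le M$ and $\|\Pi Qv_2\|\ge c\|v_2\|$ for all $v_2$. For $v=(v_1,v_2)$, it follows that

$$\|X_{\mathcal S}v\|\ge\max\{c\|v_2\|,\ c|v_1|-M\|v_2\|\}\ge c'\|v\|.$$

Lemma 3(c) transfers this bound to the actual design. By C4, $H_1\succeq cI_p$ whp.

*Step 4: later batches.* Let $l\ge2$, and let $y_l=(\psi_l(\hat\varepsilon_i))_{i\in D_l}$. The first-order condition is $H_{l-1}(e_l-e_{l-1})=X_{(l)}^\top y_l$, and $H_{l-1}\succeq H_1$. Thus

$$\|e_l-e_{l-1}\|\le M\|y_l\|\le M'\sqrt p,$$

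which bounds $\hat C$. Since $\psi_l$ is Lipschitz, we also get

$$\|\psi_l(\varepsilon_{(l)}-X_{(l)}e_{l-1})\|\le M\|y_l\|.$$

Given $e_{l-1}$, the arguments on the left are i.i.d. with a bounded density. So the left side is at least $c\sqrt p$ whp, and $\|y_l\|\ge c\sqrt p$.

Restricting $\mathbf Fv$ to batch $l$ now gives, for every $v\in\mathbb R^b$ and every $l\ge1$,

$$p^{-1/2}\|\mathbf Fv\|\ge c|v_l|-M\sum_{s>l}|v_s|.$$

Backward induction on $l$ yields $\hat K\succeq cI_b$. This proves (A.6), and so $\hat C\to C$.

Finally, the law of $e_l$ is rotationally invariant and $\|e_l\|^2/p\to C_{ll}$. Its projection on any deterministic unit vector therefore converges to $N(0,C_{ll})$. The unit vector proportional to $\Sigma^{-1/2}v$ gives the second assertion. □

**Proof of Theorem 2.2.** Let $\psi$ be the common score, and put $y=(\psi(\varepsilon_i-a_{ib}))_{i\le N}$. By convergence of test functions, $y^\top Py/p$ converges to

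$$\inf_{v\in\mathbb R^b}\big\langle\{\psi(\varepsilon-a_b)-v^\top F\}^2\big\rangle.$$

This limit is positive. Indeed, in batch 1 and given $(\varepsilon,a_1)$, every $F_s$ is affine in $(a_2,\ldots,a_b)$. The function $\psi(\varepsilon-a_b)$ is bounded and nonconstant in $a_b$, and $a$ has a positive density.

Under $\tilde{\mathrm P}$, the variable $\|Q^\top y\|^2$ is $y^\top Py/p$ times a chi-squared variable with $q$ degrees of freedom. Lemma 3(c) therefore gives $\|X^\top y\|\ge c\sqrt p$ whp.

The scaled pooled error $e$ satisfies $X^\top\psi(\varepsilon-Xe)=0$. Hence $\|X^\top y\|\le M\|X\|^2\|e_b-e\|$, which proves the theorem. □

For $m\le u$, put $d=u-m$ and $R_u=R_m+\zeta$, where $\zeta\sim N(0,d)$ is independent of $R_m$. Let $\mathcal V(m,u)$ be the space of square integrable variables of the form $B_0(R_u)+B_1(R_u)\zeta$.

**Lemma 4.** *The orthogonal projection of $\varphi_m(R_m)$ on $\mathcal V(m,u)$ is*

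$$\varphi_u(R_u)-\frac{\varphi_u'(R_u)}{1-d\varphi_u'(R_u)}\{\zeta-d\varphi_u(R_u)\},$$

*and its squared norm is $I(m,u)$. Moreover, $I(u)\le I(m,u)\le I(m)$, and $I(m,u)$ is nonincreasing in $u$. For $u>m$, the equality $I(m,u)=I(m)$ holds if and only if $f$ is normal.*

*Proof.* Differentiating the convolution gives the usual identities

$$\mathrm E\{\varphi_m(R_m)\mid R_u\}=\varphi_u,\qquad \mathrm E(\zeta\mid R_u)=d\varphi_u,\qquad \mathrm{Var}(\zeta\mid R_u)=d(1-d\varphi_u').$$

Likewise, for $R_u=\varepsilon-z$, we have $\mathrm E(z\mid R_u)=-u\varphi_u$ and $\mathrm{Var}(z\mid R_u)=u(1-u\varphi_u')>0$. The law of total variance then gives $\mathrm E\varphi_u'=I(u)$. This settles the case $d=0$.

Let $d>0$. The conditional density of $\zeta$ given $R_u$ has logarithmic derivative $\varphi_m(R_u-\zeta)-\zeta/d$. Integration by parts gives

$$\mathrm{Cov}\{\varphi_m(R_m),\zeta\mid R_u\}=-d\varphi_u'.$$

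Conditional linear regression on $\zeta$ now yields the stated projection. Its squared norm is

$$I(u)+\mathrm E\frac{d(\varphi_u')^2}{1-d\varphi_u'}=I(m,u).$$

This also proves both inequalities.

For $u'>u$, obtain $R_{u'}$ from $R_u$ by adding independent normal noise. Averaging over this noise maps $\mathcal V(m,u')$ into $\mathcal V(m,u)$ and does not increase the distance to $\varphi_m(R_m)$. This proves monotonicity.

Finally, for $d>0$, the variable $\varphi_m(R_m)$ belongs to $\mathcal V(m,u)$ exactly when $\varphi_m$ is affine. That means that $f_m$, and hence $f$, is normal. □

**Proof of Theorem 3.1.** Put $\Delta=a-z=\chi F$ and $r_s=\varepsilon-z_s$. The system (2.8) is equivalent to

$$\langle\Delta\Delta^\top\rangle=C,\qquad\langle z\Delta^\top\rangle=-C.$$

(i) Let $\bar m_l$ be the minimum variance of $\bar z=\sum_{s\le l}c_sz_s$ subject to $\sum_{s\le l}c_s=1$. We show by induction that $\bar m_l\ge m_l$.

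Take the minimizing coefficients, and put $\bar\Delta=\sum_{s\le l}c_s\Delta_s$ and $\bar r=\varepsilon-\bar z$. By minimality, the differences $z_s-\bar z$, $s\le l$, are independent of $(\varepsilon,\bar z)$. The variable $\bar\Delta$ is a function of $\bar r$ and these differences. Since $\mathrm E(\bar z\mid\bar r)=-\bar m_l\varphi_{\bar m_l}(\bar r)$, the system gives

$$\langle\bar\Delta^2\rangle=\bar m_l,\qquad\langle\varphi_{\bar m_l}(\bar r)\bar\Delta\rangle=1.$$

In batches $j>l$, we have $\bar\Delta=0$. In batch $j\le l$, solving (2.6) one coordinate at a time shows that

$$\bar\Delta=B_0(r_j)+\sum_{j<s\le l}B_s(r_j)(r_s-r_j)$$

for bounded functions $B_s$. Put $\zeta=r_j-\bar r$, which has variance $C_{jj}-\bar m_l$. The conditional mean of each $r_s-r_j$ given $(\bar r,\zeta)$ is a constant multiple of $\zeta$. Hence $\mathrm E_j(\bar\Delta\mid\bar r,\zeta)\in\mathcal V(\bar m_l,C_{jj})$.

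Lemma 4 and the Cauchy–Schwarz inequality give

$$1\le\bar m_l\sum_{j\le l}\delta_jI(\bar m_l,C_{jj}).$$

Suppose that $\bar m_l<m_l$. By induction, $C_{jj}\ge m_j>\bar m_l$ for $j<l$. The monotonicity in Lemma 4 then yields $\Psi_l(\bar m_l)\ge1$. This contradicts the definition of $m_l$ as the smallest root.

(ii) We first check the conditions. Let $L$ be the Lipschitz constant of $-f'/f$. The function $\varphi_m$ is a conditional expectation of this score, so it is bounded.

The negative conditional log density of $z$ given $R_m$ has second derivative in $[1/m,1/m+L]$, not identically $1/m$. The Cramér–Rao and Brascamp–Lieb inequalities give

$$\frac m{1+mL}\le\mathrm{Var}(z\mid R_m)<m.$$

Hence $0<\varphi_m'\le L/(1+mL)$. So (3.3) defines a smooth bounded score, with derivative $\varphi_{m_l}'/(1-m_l\varphi_{m_l}')\in(0,L]$. It takes both signs because $\mathrm E\varphi_m(R_m)=0$. Conditions C3 and C4 follow.

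By uniqueness, it suffices to verify (2.8) for $C_{sl}=m_{\max(s,l)}$ and $\chi=\mathrm{diag}(m_l)$. For this $C$, the successive differences $z_s-z_{s+1}$ and $z_b$ are independent.

Fix $j\le l$, and put $\zeta=r_j-r_l$ and $d=m_j-m_l$. Write $\varphi$ and $\varphi'$ for $\varphi_{m_j}(r_j)$ and its derivative. In batch $j$, (3.3) gives $F_j=\varphi$ and the weight $w=\varphi'/(1-m_j\varphi')$. Equation (2.5) becomes

$$F_l=\varphi-w(\zeta+m_lF_l-m_j\varphi),\qquad\text{that is,}\qquad F_l=\varphi-\frac{\varphi'}{1-d\varphi'}(\zeta-d\varphi).$$

By Lemma 4, $F_l$ is the projection of $\varphi_{m_l}(r_l)$ on $\mathcal V(m_l,m_j)$.

For $j\le s\le l$, the variable $\mathrm E_j(F_s\mid r_j,r_l)$ belongs to the same space. Therefore

$$\mathrm E_jF_sF_l=\mathrm E_jF_s\varphi_{m_l}(r_l)=\mathrm E_jF_s\varphi_{m_s}(r_s)=I(m_s,m_j).$$

Summing over $j\le s$ and using (3.2) gives $\langle F_sF_l\rangle=1/m_s$. So $\langle\Delta_s\Delta_l\rangle=m_l=C_{sl}$.

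Next, $\mathrm E_jz_lF_l=-m_l\mathrm E_j\varphi_{m_l}(r_l)F_l=-m_lI(m_l,m_j)$. Hence $\langle z_lF_l\rangle=-1$.

For $s<l$, the conditional mean of $z_s-z_l$ given $(r_j,r_l)$ is a multiple of $\zeta$. Also $\mathrm E_jF_l\zeta=\mathrm E\varphi_{m_l}(r_l)\zeta=0$. So $\langle z_sF_l\rangle=-1$.

For $s>l$, we have $\mathrm E(z_s\mid\varepsilon,z_1,\ldots,z_l)=(m_s/m_l)z_l$. So $\langle z_sF_l\rangle=-m_s/m_l$.

In all cases $\langle z_s\Delta_l\rangle=-C_{sl}$, as required. □

**Proof of Theorem 3.2.** (i) If $f$ is not normal, Lemma 4 gives $1=\Psi_b(m_b)<\alpha m_bI(m_b)$. Hence $m^{\rm pool}(\alpha)<m_b$. If $f$ is normal, then $I(m,u)=I(m)=1/(\sigma^2+m)$, and both roots equal $\sigma^2/(\alpha-1)$.

(ii) We first justify the meaning of $\alpha_{\rm eff}$. McKean's (1966) identity is $I'(m)=-\mathrm E\varphi_m'(R_m)^2$. Under C5 it gives

$$\{mI(m)\}'=\mathrm E\varphi_m'(1-m\varphi_m')>0.$$

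By (3.2) and Lemma 4,

$$t_jI(0)\ge1/m_j\ge t_jI(m_1)=t_j/(\delta_1m_1).$$

Also $m_1\le\sigma^2/(\delta_1-1)$. So, for $\delta_1\ge2$,

$$\frac1{t_jI(0)}\le m_j\le\frac{\delta_1m_1}{t_j}\le\frac{2\sigma^2}{t_j}. \tag{A.7}$$

In particular, $1/(2\sigma^2)\le I(m_b)\le I(0)$. Equation (3.2) gives

$$\alpha-\alpha_{\rm eff}=\frac1{I(m_b)}\sum_{j<b}\delta_j\{I(m_b)-I(m_b,m_j)\}. \tag{A.8}$$

By Lemma 4, $I(m)-I(m,u)$ is the squared distance from $\varphi_m(R_m)$ to $\mathcal V(m,u)$.

*Upper bound.* Let $\psi=\ell_\tau'$, which is the score of $f$. For almost every $x$ and all $t$,

$$|\psi(x+t)-\psi(x)-\psi'(x)t|\le|t|\,1\big\{\big||x+t|-\tau\big|\le|t|\big\}. \tag{A.9}$$

If $x+t$ has a bounded density and is independent of $t$, the right side has second moment at most $M\mathrm E|t|^3$.

Apply this first with $(x,t)=(R_m,z)$. Since $\varphi_m(R_m)=\mathrm E\{\psi(\varepsilon)\mid R_m\}$ and $|\mathrm E(z\mid R_m)|\le m\tau$, we obtain

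$$\mathrm E\{\varphi_m(R_m)-\psi(R_m)\}^2\le Mm^{3/2}\qquad(m\le\sigma^2).$$

Apply it next with $(x,t)=(R_u,-\zeta)$. It shows that $\psi(R_m)$ is within squared distance $Mu^{3/2}$ of $\psi(R_u)-\psi'(R_u)\zeta$, which lies in $\mathcal V(m,u)$.

Hence $I(m)-I(m,u)\le Mu^{3/2}$ for $m\le u\le\sigma^2$. By (A.7) and (A.8),

$$\alpha-\alpha_{\rm eff}\le M\sum_j\delta_jt_j^{-3/2}\le M\Big(\delta_1^{-1/2}+\int_{\delta_1}^\infty t^{-3/2}dt\Big)=3M\delta_1^{-1/2}.$$

*Lower bound.* We claim that $I(m)-I(m,u)\ge cu^{3/2}$ for all small $u$ and all $m\le u/4$. It suffices to consider sequences with $u\to0$ and $m/u\to\vartheta\in[0,1/4]$.

The pair $(R_m-\tau,R_u-\tau)/\sqrt u$ has density at least $c\sqrt u$ on $[-1,1]^2$. Put $k_u(x)=\{\varphi_m(\tau+\sqrt u\,x)-\tau\}/\sqrt u$. Then

$$I(m)-I(m,u)\ge cu^{3/2}\min_{B_0,B_1\in\mathbb R}\int_{-1}^1\{k_u(x)-B_0-B_1x\}^2dx.$$

We have $\varphi_m(r)=\mathrm E\{\psi(r+z)f(r+z)\}/\mathrm Ef(r+z)$, and $\log f$ is Lipschitz. It follows that $k_u(x)\to\mathrm E\min(x+\sqrt\vartheta\,\xi,0)$ uniformly on $[-1,1]$, where $\xi$ is standard normal. This limit is not affine, which proves the claim.

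If $\alpha\ge4\delta_1$, then $m_b\le m_1/4$ by (A.7). For large $\delta_1$, the term $j=1$ in (A.8) is therefore at least $c\delta_1m_1^{3/2}\ge c'\delta_1^{-1/2}$. All other terms are nonnegative. □

## References

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proceedings of the National Academy of Sciences* **110** 14563–14568.

Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields* **166** 935–969.

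El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110** 14557–14562.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* **35** 73–101.

Jiang, R., Liang, L. and Yu, K. (2024). Renewable Huber estimation method for streaming datasets. *Electronic Journal of Statistics* **18** 674–705.

Luo, L. and Song, P. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *Journal of the Royal Statistical Society: Series B* **82** 69–97.

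Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Proceedings of Machine Learning Research* **107** 287–327.

Manoel, A., Krzakala, F., Tramel, E. W. and Zdeborová, L. (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Archive for Rational Mechanics and Analysis* **21** 343–367.

Minka, T. (2001). Expectation propagation for approximate Bayesian inference. In: *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence* 362–369.

Opper, M. (1998). A Bayesian approach to on-line learning. In: *On-Line Learning in Neural Networks* (D. Saad, ed.) 363–378. Cambridge University Press.

Schifano, E., Wu, J., Wang, C., Yan, J. and Chen, M. (2016). Online updating of statistical inference in the big data setting. *Technometrics* **58** 393–403.

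Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory* **64** 5592–5628.

Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.
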